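# The Reach of Gaussian Equivalence: How Far the Weights Can Move Before It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ridge regression on the features $\sigma(W^\top x)$ of a two-layer network, where $W=W_0+\Delta$, the initialization $W_0$ is Gaussian, and $\Delta$ comes from an arbitrary training procedure. Ba et al. (2022) proved that in the proportional limit, for odd $\sigma$, these features have the same risk as a noisy linear model if $\|\Delta\|=O(1)$ and each neuron moves by $\tilde O(d^{-1/2})$. We determine how far this result can be extended. The noisy linear model remains exact for every update that moves each neuron by $o(d^{-1/p})$, where $p$ is read off the Hermite expansion of $\sigma$; for erf and tanh, $p=6$. Beyond this radius the features can learn nonlinear functions, but their risk is still that of Gaussian features with the same covariance. This second equivalence holds whenever $\|W\|=o(\sqrt{N/\log N})$, or each neuron moves by $o(\sqrt{\log\log N/\log N})$. We construct examples showing that all three thresholds are sharp up to constants. In particular, the covariance can mispredict the risk by an arbitrarily large factor even though every neuron moves by $o(1)$.

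## 1 Introduction

Consider the hidden layer of a two-layer network with $N$ neurons,
$$\phi_{\rm CK}(x)=\tfrac1{\sqrt N}\,\sigma(W^\top x),\qquad W=W_0+\Delta\in\mathbb R^{d\times N},\tag{1.1}$$
where $W_0$ is a Gaussian initialization and $\Delta$ is the effect of training. These are the *conjugate kernel* (CK) features. We fit the second layer by ridge regression on $n$ samples, and let $n,d,N$ grow at the same rate.

When $\Delta=0$, the prediction risk is known exactly, because the features can be replaced by Gaussian ones [MM22, HL23]. Two replacements are in common use. The *Gaussian equivalent* (GE) model keeps the linear part of $\sigma$ and treats the rest as independent noise, so it cannot learn a nonlinear target. The *Gaussian covariate* (GC) model keeps the exact second moments of the features and labels. In experiments it often remains accurate for pretrained networks [LGC+21].

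Ba, Erdogdu, Suzuki, Wang, Wu and Yang [BES+22, Theorem 5 and Proposition 22] proved that for odd $\sigma$, the GE model survives training whenever
$$\|\Delta\|=O(1),\qquad \|\Delta\|_{2,\infty}=O\big(d^{-1/2}\,\mathrm{polylog}\,d\big),\tag{1.2}$$
where $\|\Delta\|_{2,\infty}$ is the largest movement of a neuron. This covers a fixed number of gradient steps with learning rate $\eta=\Theta(1)$. They also showed that one step with $\eta=\Theta(\sqrt N)$ can beat every linear model, and asked where the transition occurs. Later work has analyzed particular updates. But condition (1.2) makes no reference to gradient descent, which suggests a broader question:

> *How far must **any** training procedure move the weights before the features stop behaving like Gaussian ones?*

### 1.1 Contributions

We answer this question for ridge regression, for both models. The update may depend arbitrarily on $W_0$ and on the teacher.

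- In Section 3, we give the **asymptotic risk for arbitrarily trained features**. It equals the GC prediction if $\|W\|=o(\sqrt{N/\log N})$, or if $\|\Delta\|_{2,\infty}=o(\sqrt{\log\log N/\log N})$ (Theorem 1).
- We show that **both logarithmic thresholds are sharp** (Theorem 3). At a constant multiple of either one, there are weights for which the double descent peak predicted by the covariance is absent.
- In Section 4, we find the **exact radius of the noisy linear model** (Theorem 4). For erf and tanh it is $d^{-1/6}$, and the operator norm condition in (1.2) is unnecessary. For centered ReLU and SoftPlus the model can already fail under (1.2).
- For gradient descent with odd $\sigma$, the equivalence of [BES+22] therefore extends from $O(1)$ steps to $o(N^{1/3})$ steps (Corollary 5).

### 1.2 Related Works

**Gaussian Equivalence for Fixed Features.** Universality for random features was established in [MM22, HL23, MS22]. Covariance-based formulas for ridge regression are known for Lipschitz feature maps, which in our setting means $\|W\|=O(1)$ [LLC18, SDCL24], and under concentration assumptions on the kernel eigenfunctions [MS24]. Like these works, we use leave-one-out identities and concentration of quadratic forms, a method that goes back at least to [BZ08]. Our hypothesis (B.1) requires no rate of concentration, which is what lets us reach the sharp thresholds. That unequal leverage scores can break universality is familiar from elliptical designs [EK18].

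**Features After Gradient Steps.** The closest work is [MLHD24]. For one step with $\eta=N^\alpha$, it shows that a polynomial feature of degree $k$ appears when $\alpha>\frac{k-1}{2k}$. The exponent $1/3$ for the cubic feature is due to that paper. Extensions treat two steps [MH26] and spiked inputs [Pre26a, Pre26b]. At $\eta=\Theta(\sqrt N)$, the features are Gaussian only conditionally on the spike direction [DKL+24, CPD+24, DPC+24]. These analyses use the explicit, nearly low-rank form of the update. Our positive results assume only its size, and our counterexamples lie strictly below the $\sqrt N$ scale.

## 2 Problem Setup and Basic Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. The columns of $W,W_0,\Delta$ are $w_j,w_j^0,\delta_j$, and $\|\Delta\|_{2,p}=(\sum_j\|\delta_j\|^p)^{1/p}$. Entrywise powers are written $M^{\circ l}$. Let $h_l$ be the orthonormal Hermite polynomials and $Z\sim\mathcal N(0,1)$. Set
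$$c_l(r)=\mathbb E[\sigma(rZ)h_l(Z)],\quad c_l=c_l(1),\quad \mu_1=c_1,\quad \mu_2^2=\sum_{l\ge2}c_l^2,\quad \omega_N=\sqrt{\tfrac{\log\log N}{\log N}}.$$
The operator $\mathsf P_{>1}$ removes the constant and linear parts of a function.

### 2.1 Main Assumptions

**Assumption 1.**

1. **Proportional limit.** $n/d\to\psi_1$ and $N/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$.
2. **Data.** $x\sim\mathcal N(0,I_d)$ and $y=f^*(x)+\varepsilon$, where $\|f^*\|_{L^4}=O(1)$. The noise is independent, centered and sub-Gaussian, with variance $\sigma_\varepsilon^2\ge0$.
3. **Activation.** $\sigma$ is Lipschitz, with $c_0=0$, $\mu_1\ne0$ and $\mu_2>0$.
4. **Initialization.** The entries of $W_0$ are i.i.d. $\mathcal N(0,1/d)$.

**Assumption 2 (Single-index teacher).** $f^*(x)=\sigma^*(\langle\beta_*,x\rangle)$ for a deterministic unit vector $\beta_*$ and a fixed Lipschitz link $\sigma^*$. Its Hermite coefficients satisfy $c_0^*=0$ and $c_1^*\neq0$.

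### 2.2 Training Procedure

As in [BES+22], the second layer is fitted on $n$ samples independent of $W$. For fixed $\lambda>0$ and $\tilde\lambda=\lambda n/N$, let
$$\hat a=\arg\min_a\sum_{i=1}^n\big(y_i-\langle a,\phi_i\rangle\big)^2+\tilde\lambda\|a\|^2,\qquad \mathcal L(a)=\mathbb E\big(f^*-\langle a,\phi\rangle\big)^2,\qquad \mathcal R=\mathcal L(\hat a).$$
A subscript indicates which features are used:

- **CK:** the true features (1.1).
- **GE:** $\phi=N^{-1/2}(\mu_1W^\top x+\mu_2z)$, with independent $z\sim\mathcal N(0,I_N)$.
- **GC:** the pair $(\phi_{\rm CK},f^*)$ is replaced by a centered Gaussian vector with the same second moments, given $W$.

## 3 When Does the Covariance Determine the Risk?

### 3.1 The Risk of Arbitrarily Trained Features

Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $S=n\Sigma$. Define the effective penalty $\kappa>0$ and the variance factor $\gamma$ by
$$\frac{\tilde\lambda}{\kappa}+\frac1n\operatorname{Tr}S(S+\kappa)^{-1}=1,\qquad \gamma=\frac1n\operatorname{Tr}S^2(S+\kappa)^{-2}.\tag{3.1}$$
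They satisfy $\tilde\lambda\le\kappa\le\tilde\lambda+\operatorname{Tr}\Sigma$ and $1-\gamma\ge\tilde\lambda/\kappa$. The bias $\mathcal B$ is the risk of population ridge regression with this penalty:
$$J(a)=\mathcal L(a)+\tfrac\kappa n\|a\|^2,\qquad a_*=\arg\min J,\qquad \mathcal B=\mathcal L(a_*).$$

**Theorem 1.** *Under Assumption 1, suppose that one of the following holds in probability:*

*(a) $\|W\|=o(\sqrt{N/\log N})$, $\|W\|_F=O(\sqrt N)$ and $\|\mathbb E_x\phi_{\rm CK}\|\to0$;*

*(b) $\|\Delta\|_{2,\infty}=o(\omega_N)$.*

*Then*
$$\mathcal R_{\rm CK}=\frac{\mathcal B_{\rm CK}+\gamma\sigma_\varepsilon^2}{1-\gamma}+o_{\mathbb P}(1)=\mathcal R_{\rm GC}+o_{\mathbb P}(1).\tag{3.2}$$

**Remark.** The condition on the mean is automatic if $\sigma$ is odd or $\|\Delta\|_F=o(\sqrt N)$. Part (a) does not require $W$ to be near $W_0$. Its proof applies to any centered feature map, of any depth, with $\mathbb E\|\phi\|^2=O(1)$ and Lipschitz constant $o(1/\sqrt{\log N})$.

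When the update is small compared with $W_0$, training enters (3.2) only through the bias.

**Lemma 2.** *Under Assumption 1, if $\|\Delta\|_F=o(\sqrt N)$, then $(\kappa,\gamma)\to(\kappa_0,\gamma_0)$ in probability for all three models. The limits are given by (3.1) for the limiting spectrum of $\frac{\psi_1}{\psi_2}(\mu_1^2W_0^\top W_0+\mu_2^2I)$, and $0<\gamma_0<1$. If $\psi_1=\psi_2$, then $\gamma_0\to1$ as $\lambda\to0$.*

### 3.2 The Logarithms Are Necessary

One might expect (3.2) to hold whenever the neurons move by $o(1)$. This is false, even for a noiseless linear teacher.

**Theorem 3.** *Under Assumption 1, let $\sigma\in\{\mathrm{erf},\tanh\}$, $f^*(x)=\langle\beta_*,x\rangle$ and $\sigma_\varepsilon=0$. Fix $\delta\in(0,1)$ and either one of the constraints*
$$\text{(a) }\ \|\Delta\|\le\|\Delta\|_F\le C\sqrt{N/\log N},\qquad\qquad\text{(b) }\ \|\Delta\|_{2,\infty}\le C\omega_N.$$
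*There are constants $C,T>0$ and an update $\Delta$ such that for all large $d$, with probability at least $1-\delta$, the constraint holds and*
$$\mathcal R_{\rm CK}\le(1+\delta)\,T^2,\qquad \mathcal R_{\rm GC}\ge(1-\delta)\,\frac{T^2}{1-\gamma_0}.$$

By Lemma 2, the factor $1/(1-\gamma_0)$ always exceeds one. It is arbitrarily large when $n=N$ and $\lambda$ is small.

**Where the Threshold Comes From.** Suppose the neurons are tilted by about $\epsilon$ toward a direction $v$ that is irrelevant to the teacher. The readout can then express $h_m(\langle v,x\rangle)$ for degrees up to $m\asymp\log N/\log(1/\epsilon)$. The $L^2$ mass of this polynomial lies on rare inputs with $|\langle v,x\rangle|\asymp\sqrt m$. These inputs saturate the neurons once $\epsilon\sqrt m$ is large, that is, once $\epsilon\gg\omega_N$.

We choose weights for which the network cannot fit the teacher without also producing this polynomial. Its error then sits on saturated inputs, which have almost no leverage and cannot be overfitted. The Gaussian model instead treats that error as ordinary noise.

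## 4 When Do the Trained Features Stay Linear?

### 4.1 The Radius of the Noisy Linear Model

Let $k_{\rm e}$ be the smallest even $l\ge2$ with $c_l\ne0$, and let $k_{\rm o}$ be the smallest odd $l\ge3$ with $c_l\neq0$. One of them may be infinite. Define
$$p=\min\{k_{\rm e},\ k_{\rm o}+3\}.$$

**Theorem 4.** *Suppose Assumption 1 holds.*

*(i) Under Assumption 2, if $\|\Delta\|_{2,p}\to0$ in probability, and in particular if $\|\Delta\|_{2,\infty}=o(d^{-1/p})$, then*
$$\mathcal R_{\rm CK}=\mathcal R_{\rm GE}+o_{\mathbb P}(1),\qquad \inf_a\mathcal L_{\rm CK}(a)\ge\|\mathsf P_{>1}f^*\|_{L^2}^2-o_{\mathbb P}(1).$$

*(ii) There are constants $c,C>0$, a teacher satisfying Assumption 2, and an update such that with probability tending to one,*
$$\|\Delta\|_{2,p}\le C,\qquad \|\Delta\|_{2,\infty}\le C\big(d^{-1/p}+\sqrt{\log d/d}\big),\qquad |\mathcal R_{\rm CK}-\mathcal R_{\rm GE}|\ge c.$$

For erf and tanh, $p=6$. Thus no procedure, even one that knows the teacher, can beat linear models while moving each neuron by $o(d^{-1/6})$.

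For odd activations with $k_{\rm o}\ge5$, the radius $d^{-1/(k_{\rm o}+3)}$ is smaller than the scale $d^{-1/(2k_{\rm o})}$ suggested by [MLHD24]. The reason is that changing the norm of a neuron creates a cubic Hermite coefficient.

If $c_2\ne0$, as for centered ReLU and SoftPlus, then $p=2$ and the example in (ii) satisfies (1.2). Hence the assumption of odd $\sigma$ cannot simply be dropped from the perturbation result of [BES+22].

### 4.2 Consequences for Gradient Descent

The first layer in [BES+22] is trained on a separate sample $(X,y)$ of size $n$ by
$$W_{t+1}=W_t+\frac\eta nX^\top\Big[\big((y-f_t(X))\,a_0^\top\big)\odot\sigma'(XW_t)\Big],$$
where $f_t(x)=N^{-1/2}a_0^\top\sigma(W_t^\top x)$ and $a_0\sim\mathcal N(0,I/N)$.

**Corollary 5.** *Under Assumptions 1 and 2, let $W=W_t$, where $\eta$ and $t$ may depend on $N$.*

*(i) Formula (3.2) holds if $\eta t=o(\sqrt{N/\log N})$.*

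*(ii) If $\sigma$ is odd and $\eta t=o(N^{1/3})$, then $\mathcal R_{\rm CK}=\mathcal R_{\rm GE}+o_{\mathbb P}(1)$.*

*(iii) Let $\sigma$ be odd with three bounded derivatives, and let $c_3c_3^*\ne0$. Take $t=1$ and $\eta=AN^{1/3}$. If the constants $\psi_1$ and $A$ are large enough, then $\mathcal R_{\rm GE}-\mathcal R_{\rm CK}\ge c_3^{*2}/2$ with probability tending to one.*

So for erf and tanh, one gradient step leaves the linear regime with the smallest possible movement in $\|\cdot\|_{2,6}$, up to a constant.

## 5 Discussion and Conclusion

Gaussian equivalence ends in two stages. The features stop being linear at a polynomially small distance from initialization. Their covariance continues to determine the ridge risk up to a logarithmically small distance. Our results leave the following questions open.

- **Other losses.** We treat the squared loss with fixed $\lambda>0$ and an independent second sample. Proposition 22 of [BES+22] also covers other convex losses. The lower bound in Theorem 4(i) applies to every readout, but we do not prove equivalence for those losses.
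- **Particular algorithms.** The thresholds are sharp over all updates. The weights in Theorem 3 are built by hand, and gradient descent may satisfy (3.2) somewhat longer. We prove sharpness of $\eta t\asymp N^{1/3}$ for one large step only.

## Appendix A. Background

We condition on $W$ throughout and write $f_a=\langle a,\phi\rangle$. By passing to subsequences, hypotheses that hold in probability may be treated as deterministic.

### A.1 Standard Tools

**(F1) Poincaré inequality** [Pis86]. For a locally Lipschitz function $F$ of a standard Gaussian vector and $k\ge2$, we have $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\big\|\|\nabla F\|\big\|_{L^k}$.

**(F2) Hypercontractivity** [OD14]. For a polynomial $g$ of degree at most $m$ in Gaussian variables and $k\ge2$, we have $\|g\|_{L^k}\le(k-1)^{m/2}\|g\|_{L^2}$.

**(F3) Schur's inequality.** For positive semidefinite $M,M'$, we have $\|M\odot M'\|\le\|M\|\max_jM'_{jj}$.

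**(F4) Initialization.** Fix a unit vector $v\perp\beta_*$. With probability tending to one, $\|W_0\|\le C$, and for all $i\neq j$,
$$\big|\|w_j^0\|-1\big|,\ \ |\langle w_i^0,w_j^0\rangle|,\ \ |\langle w_j^0,\beta_*\rangle|,\ \ |\langle w_j^0,v\rangle|\ \le\ C\sqrt{\log d/d}.$$
Bounding row sums gives $\|(W_0^\top W_0)^{\circ l}-I\|\to0$ for each fixed $l\ge3$. By [EK10, Theorem 2.1], also $\|(W_0^\top W_0)^{\circ2}-I-\mathbf 1\mathbf 1^\top/d\|\to0$ in probability.

### A.2 Hermite Coefficients Near Unit Norm

We have $c_l(r)=r^lF_l(r^2)/\sqrt{l!}$, where $F_l(t)=\partial_b^l\,\mathbb E\sigma(b+\sqrt tZ)|_{b=0}$. The heat equation gives $F_l'=F_{l+2}/2$. Hence, as $r\to1$,
$$|c_l(r)|\asymp|r-1|^{(k-l)/2}\quad\text{for even }l\le k=k_{\rm e},\ \text{ and for odd }3\le l\le k=k_{\rm o}.\tag{A.1}$$
If $k=\infty$, these coefficients vanish identically. Since $\sigma$ is Lipschitz, $\sum_ll\,c_l(r)^2\le Cr^2$, and so
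$$\sum_{l>m}c_l(r)^2\le Cr^2/m.\tag{A.2}$$

### A.3 Tilted Weights

Let $u_j$ be the normalized projection of $w_j^0$ onto $\{\beta_*,v\}^\perp$, and let $U$ have columns $u_j$. By (F4) and the law of large numbers, with probability tending to one,
$$\|U\|\le C,\qquad \|U-W_0\|_F\le C,\qquad \|U-W_0\|_{2,\infty}\le C\sqrt{\log d/d}.$$
Our examples have the form
$$w_j=r\Big(\alpha_j\beta_*+\theta_jv+\sqrt{1-\alpha_j^2-\theta_j^2}\;u_j\Big),\qquad 1\le r\le2.\tag{A.3}$$
Put $s_1=\langle\beta_*,x\rangle$ and $s_2=\langle v,x\rangle$. The Hermite addition formula gives
$$\mathbb E\big[\sigma(\langle w_j,x\rangle)\mid s_1,s_2\big]=\sum_{i,l\ge0}c_{i+l}(r)\binom{i+l}{i}^{1/2}\alpha_j^i\theta_j^l\,h_i(s_1)h_l(s_2).\tag{A.4}$$
Applying (F1) in the remaining coordinates gives
$$\big\|f_a-\mathbb E[f_a\mid s_1,s_2]\big\|_{L^2}^2\le C\|a\|^2/N.\tag{A.5}$$
Following [BES+22], we build readouts by averaging over groups of neurons. The average over a group $I$ has $\|a\|^2=N/|I|$.

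## Appendix B. Proof for the Risk Formula

### B.1 A Criterion for General Features

**Proposition 6.** *Let $(\phi,y)\in\mathbb R^N\times\mathbb R$ satisfy $\operatorname{Tr}\Sigma+\mathbb Ey^4\le C$, with $N\asymp n$ and $\tilde\lambda\asymp1$. Write*
$$L(a)=\mathbb E(y-f_a)^2,\qquad \xi_M=\phi^\top M\phi-\operatorname{Tr}(M\Sigma),\qquad |a|^2=a^\top\Sigma a+\|a\|^2/n.$$
*Suppose that for some $\delta_n\to0$, and all deterministic $a$ and $M$ with $\|M\|\le1$,*
$$\|\Sigma\|\le\delta_n,\qquad \|\xi_M\|_{L^4}\le\delta_n,\qquad \|\xi_Mf_a\|_{L^2}\le\delta_n|a|.\tag{B.1}$$
*Then $\mathbb E\,|L(\hat a)-L(a_*)/(1-\gamma)|\to0$.*

Since $L=\mathcal L+\sigma_\varepsilon^2$, this is the formula in (3.2).

**Proof.** Let $Q=(\sum_{i\le n}\phi_i\phi_i^\top+\tilde\lambda)^{-1}$, $B=S(S+\kappa)^{-1}$ and $u=\hat a-a_*$. Comparing $J(a_*)$ with $J(0)$ gives $|a_*|\le C$.

Add an independent sample $(\phi,y)$. Write $\mathbb E'$ for the expectation over it, and mark quantities computed from all $n+1$ samples by $+$. Set
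$$e=y-\langle\hat a,\phi\rangle,\qquad q=\phi^\top Q\phi,\qquad \rho=\frac e{1+q}.$$
The Sherman–Morrison formula gives
$$\hat a_+=\hat a+\rho\,Q\phi,\qquad y-\langle\hat a_+,\phi\rangle=\rho,\qquad \|\hat a_+-\hat a\|^2\le e^2/\tilde\lambda.\tag{B.2}$$
Below, $H$ is a deterministic symmetric matrix that commutes with $S$ and has $\|H\|\le1$. Adding or removing a sample changes $Q$ by a rank-one matrix of norm at most $1/\tilde\lambda$. It therefore changes $\operatorname{Tr}(HQ\Sigma)$ by at most $\delta_n/\tilde\lambda$.

**Step 1: Traces.** Let $Q_{-i}$ omit sample $i$. By (B.1),
$$\frac1n\operatorname{Tr}H(I-\tilde\lambda Q)=\frac1n\sum_{i}\frac{\phi_i^\top HQ_{-i}\phi_i}{1+\phi_i^\top Q_{-i}\phi_i}=\frac{\operatorname{Tr}(HQ\Sigma)}{1+\operatorname{Tr}(Q\Sigma)}+o_{\mathbb P}(1).$$
With $\hat\kappa=\tilde\lambda(1+\operatorname{Tr}Q\Sigma)\in[\tilde\lambda,C]$, this reads
$$\frac1n\operatorname{Tr}H=\frac{\tilde\lambda}{\hat\kappa n}\operatorname{Tr}\big((S+\hat\kappa)HQ\big)+o_{\mathbb P}(1).\tag{B.3}$$
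For $H=S(S+t)^{-1}$, both sides are uniformly Lipschitz in $t\in[\tilde\lambda,C]$. So (B.3) holds uniformly in $t$, and we may put $t=\hat\kappa$. This shows that $\hat\kappa$ solves the first equation of (3.1) up to $o_{\mathbb P}(1)$. The left side of that equation has derivative at most $-\tilde\lambda/\kappa^2$, so $\hat\kappa-\kappa\to0$ in probability.

Applying (B.3) to $HB$ now gives
$$\zeta_H:=\Big|\operatorname{Tr}(HQ\Sigma)-\frac{\kappa}{\tilde\lambda n}\operatorname{Tr}(HB)\Big|=o_{\mathbb P}(1).$$
Put $\zeta=\zeta_I+\zeta_H$. It is bounded, and $|\zeta_+-\zeta|\le C\delta_n$ surely. Note that $\zeta_I=|1+\operatorname{Tr}Q\Sigma-\kappa/\tilde\lambda|$.

**Step 2: A priori bounds.** Let $V=1+|\hat a|^2$, $Y=1+\frac1n\sum_{i\le n}y_i^2$ and $Y_+=Y+y^2/n$. Then $\|\hat a\|^2\le CnY$ and $V\le C(Y+\mathbb E'e^2)$. For any $M$ of bounded norm that is determined by the first $n$ samples, (B.1) gives
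$$\mathbb E'[e^2\xi_M^2]\le C\delta_n^2V.\tag{B.4}$$
Also $|e|/(1+\operatorname{Tr}Q\Sigma)\le|\rho|+|e\,\xi_Q|$. Combining these bounds and absorbing the term $C\delta_n^2V$, we get $V\le C(Y+\mathbb E'\rho^2)$.

By (B.2), $\rho$ is a training residual of $\hat a_+$. The squared residuals sum to at most $\sum_{i\le n+1}y_i^2$. Exchangeability therefore gives $\mathbb E[\chi\rho^2]\le\mathbb E[\chi Y_+]$ for every nonnegative symmetric function $\chi$ of the $n+1$ samples. Taking $\chi=Y_+$ and $\chi=\zeta_+$ yields
$$\mathbb E[YV]\le C,\qquad \mathbb E[\zeta V]\to0.\tag{B.5}$$

**Step 3: The expected risk.** Let $b$ be deterministic with $|b|\le C$. Take the inner product of $Hu_++b$ with the normal equation $\tilde\lambda\hat a_+=\sum_{i\le n+1}(y_i-\langle\hat a_+,\phi_i\rangle)\phi_i$. By exchangeability and (B.2),
$$\frac{\tilde\lambda}{n+1}\mathbb E\langle Hu_++b,\hat a_+\rangle=\mathbb E\frac{\langle Hu+b,\phi\rangle\,e}{1+q}+\mathbb E\frac{\phi^\top HQ\phi}{(1+q)^2}\,e^2.$$
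By (B.2) and (B.5), the left side equals $\frac{\tilde\lambda}n\mathbb E\langle Hu+b,a_*+u\rangle+o(1)$. On the right side,
$$\Big|\frac1{1+q}-\frac{\tilde\lambda}\kappa\Big|+\Big|\frac{\phi^\top HQ\phi}{(1+q)^2}-\frac{\tilde\lambda}{\kappa n}\operatorname{Tr}(HB)\Big|\le C\big(|\xi_Q|+|\xi_{HQ}|+\zeta\big).$$
Since $H$ commutes with $S$, we have $|Hu+b|^2\le CV$. Hence (B.4), (B.5) and Cauchy–Schwarz let us replace both fractions by these constants, at a cost of $o(1)$. The definition of $a_*$ gives $\mathbb E'[\phi e]=(\kappa a_*-Su)/n$. After rearranging,
$$\frac1n\mathbb E\big\langle Hu+b,(S+\kappa)u\big\rangle=\frac1n\operatorname{Tr}(HB)\,\mathbb EL(\hat a)+o(1).\tag{B.6}$$
On the other hand,
$$L(\hat a)=L(a_*)+\tfrac1n\big(u^\top Su-2\kappa\langle a_*,u\rangle\big).$$
Choosing $H=B$ and $b=-2\kappa(S+\kappa)^{-1}a_*$ in (B.6) gives $(1-\gamma)\,\mathbb EL(\hat a)=L(a_*)+o(1)$.

**Step 4: Concentration.** Let $\Pi$ project onto the eigenvalues of $S$ above a constant $K$. Its rank is at most $Cn/K$. Taking $H=\Pi B$ and $b=0$ in (B.6) gives $\mathbb E[u^\top\Pi Su/n]\le C/K+o(1)$. It remains to show, for fixed $K$, that
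$$F=\tfrac1n\big(u^\top(I-\Pi)Su-2\kappa\langle a_*,u\rangle\big)$$
concentrates. By (B.2),
$$n(F_+-F)^2\le\tfrac{C_K}n\big(e^2\langle g,\phi\rangle^2+e^4\big),\qquad g=Q\big((I-\Pi)Su-\kappa a_*\big).$$
Here $\|g\|^2\le C_KnY$, and $e^4\le4y^4+4e^2\langle\hat a,\phi\rangle^2$.

For $M=gg^\top/\|g\|^2$, we have $\langle g,\phi\rangle^2\le\|g\|^2(\delta_n+|\xi_M|)$. By (B.4), it follows that $\mathbb E'[e^2\langle g,\phi\rangle^2]\le C_K\delta_nnYV$. The same bound holds with $\hat a$ in place of $g$. Thus $n\,\mathbb E(F_+-F)^2\to0$ by (B.5).

The Efron–Stein inequality gives $\operatorname{Var}F_+\le(n+1)\mathbb E(F_+-F)^2\to0$, and hence $\operatorname{Var}F\to0$. Letting $K\to\infty$ completes the proof. ∎

### B.2 Proof of Theorem 1

**Gaussian Features.** If $\phi$ is a centered Gaussian vector, (F2) gives
$$\|\xi_M\|_{L^4}\le C(\|\Sigma\|\operatorname{Tr}\Sigma)^{1/2},\qquad \|f_a\|_{L^4}\le C|a|.$$
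So Proposition 6 applies to GC and GE whenever $\operatorname{Tr}\Sigma=O(1)$ and $\|\Sigma\|\to0$.

**CK Features.** The map $\phi_{\rm CK}$ has Lipschitz constant at most $\nu=C\|W\|/\sqrt N$. Under (a) or (b), $\operatorname{Tr}\Sigma=O(1)$ and $\|\Sigma\|\le C\nu^2+\|\mathbb E\phi\|^2\to0$. Apply (F1) first to $\|\phi\|$, and then to $\xi_M$, whose gradient has norm at most $2\nu\|\phi\|$. This gives
$$\|\xi_M\|_{L^k}\le C\nu\sqrt k\,(1+\nu\sqrt k).\tag{B.7}$$
Only the last condition in (B.1) remains to be checked. Suppose $\|g\|_{L^2}\le G$ and $\|g\|_{L^4}\le N^2G$. Hölder's inequality with $k=\log N$ gives
$$\|\xi_Mg\|_{L^2}\le\|\xi_M\|_{L^k}\,\|g\|_{L^2}^{1-4/k}\|g\|_{L^4}^{4/k}\le C\,G\,\|\xi_M\|_{L^{\log N}}.\tag{B.8}$$

*Case (a).* We have $\|f_a\|_{L^4}\le C\|a\|\le C\sqrt n\,|a|$. Apply (B.8) with $g=f_a$ and $G=|a|$. Since $\nu\sqrt{\log N}\to0$, the condition follows from (B.7).

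*Case (b).* Now $\nu=o(\omega_N)$. Let $m=\lceil3\log N/\log\log N\rceil$, and split $f_a=g_{\le m}+g_{>m}$ by Hermite degree. By Hölder's inequality, (F2) and (B.7),
$$\|\xi_Mg_{\le m}\|_{L^2}\le\|\xi_M\|_{L^{2m+2}}\,(1+2/m)^{m/2}\,\|f_a\|_{L^2}=o(1)|a|,$$
because $\nu\sqrt m\to0$.

Let $\Gamma$ be the Gram matrix of the normalized neurons. Its off-diagonal entries are at most $\omega_N\le(\log N)^{-1/3}$ in absolute value. So $\|\Gamma^{\circ l}\|\le1+N\omega_N^m\le2$ for $l>m$. By (A.2),
$$\|g_{>m}\|_{L^2}^2\le\frac2N\sum_ja_j^2\sum_{l>m}c_l(\|w_j\|)^2\le\frac{C\|a\|^2}{Nm}.$$
Also $\|g_{>m}\|_{L^4}\le C3^{m/2}\|a\|$ by (F2). Applying (B.8) with $G=C\|a\|/\sqrt{Nm}$ gives
$$\|\xi_Mg_{>m}\|_{L^2}\le Cm^{-1/2}\log\log N\,|a|=o(1)|a|.\qquad∎$$

## Appendix C. Proof for the Counterexample (Theorem 3)

Both activations are odd and increase from $-1$ to $1$. They also satisfy $|c_m|\ge K^{-m}$ for all odd $m$ and some $K\ge1$. For erf, this follows from $\sum_mc_m^2t^m=\frac2\pi\arcsin\frac{2t}3$. For tanh, Fourier inversion of $\tanh'$ gives
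$$\sqrt{m!}\,|c_m|=\int_0^\infty\frac{t^me^{-t^2/2}}{\sinh(\pi t/2)}\,dt,$$
and it suffices to restrict the integral to $[\sqrt m,\sqrt m+1]$.

### C.1 Constructing the Weights

Fix a small $T\in(0,1)$ and a large $A\ge1$.

- In case (a), let $\epsilon=A/\sqrt{\log N}$ and $\epsilon_1=1/(480K)$.
- In case (b), let $\epsilon=\epsilon_1=A\omega_N$.

Let $m$ be the largest odd integer at most $\log N/(8\log(1/\epsilon_1))$. In both cases $m\to\infty$, and $\epsilon\sqrt m\ge cA$ for large $N$, where $c$ depends only on $K$.

For each $k\in\{-m,\dots,m\}$, reserve a group of $\lfloor N/\log^4N\rfloor$ neurons and give them $\theta_j=\epsilon_1k/m$. This reserves at most $N/\log^3N$ neurons. Give all other neurons $\theta_j=\epsilon$. Use the weights (A.3) with
$$r=1,\qquad \alpha_j=\tau\theta_j^m,\qquad \tau=\frac{c_m}{c_1T}.$$
For large $N$ we have $|\tau|\le1$ and $\|w_j-u_j\|\le2|\theta_j|$. So the required constraint on $\Delta$ holds, and $\|\Delta\|_F=o(\sqrt N)$.

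Write $h=h_m(s_2)$, and recall that $f^*=s_1$. By (A.4), **every** readout satisfies
$$\langle f_a,h\rangle_{L^2}=T\,\langle f_a,s_1\rangle_{L^2}.\tag{C.1}$$
Consequently,
$$\mathcal L_{\rm CK}(a)\ge\min_z\big\{(1-z)^2+T^2z^2\big\}=\frac{T^2}{1+T^2}\qquad\text{for all }a.\tag{C.2}$$
The GC model has the same function $\mathcal L$, and $\|\Sigma\|\le C\|W\|^2/N\to0$. Proposition 6 and Lemma 2 therefore give
$$\mathcal R_{\rm GC}\ge\frac{T^2}{(1+T^2)(1-\gamma_0)}-o_{\mathbb P}(1).\tag{C.3}$$

### C.2 Risk of the True Features

**Step 1: A small readout represents $s_1+Th$.** Let $\pi_k$ be the coefficient of degree $m$ in the Lagrange polynomial of the node $k/m$, among the nodes $-1,\dots,1$. Then
$$\sum_k\pi_k(k/m)^l=\mathbf 1\{l=m\}\quad(0\le l\le2m),\qquad \sum_k|\pi_k|\le\sum_k\frac{4^mm^{2m}}{(m+k)!\,(m-k)!}\le30^m.$$
Let $f_{\bar a}$ be the combination of the reserved group averages with coefficients $T\pi_k/(c_m\epsilon_1^m)$. Its readout satisfies
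$$\|\bar a\|^2\le2(30K/\epsilon_1)^{2m}\log^4N\le2\epsilon_1^{-4m}\log^4N\le2\sqrt N\log^4N=o(N).$$
By (A.4), its coefficient on $h_i(s_1)h_l(s_2)$ is
$$\frac T{c_m}\,c_{i+l}\binom{i+l}i^{1/2}\tau^i\,\epsilon_1^{D-m}\sum_k\pi_k(k/m)^D,\qquad D=im+l.$$
This equals $1$ for $(i,l)=(1,0)$ and $T$ for $(i,l)=(0,m)$. It is zero for all other pairs with $D\le2m$. For $D>2m$, its absolute value is at most $(30K)^m2^D\epsilon_1^{D-m}\le2^{-D}$, and there are at most $D$ pairs for each $D$. Together with (A.5), this gives
$$\|f_{\bar a}-s_1-Th\|_{L^2}\to0.$$

**Step 2: Reduction to the target $h$.** Let $\hat f[g]$ be the ridge estimator for a noiseless target $g$, and put $\mathcal E[g]=\mathbb E\|g-\hat f[g]\|_{L^2}^2$. The estimator is linear in the labels, so $\sqrt{\mathcal E}$ is a seminorm.

We use the notation of (B.2). Since $\|\phi\|\le1$, we have $q\le1/\tilde\lambda$. Exchangeability gives the standard leave-one-out bound (see [Zha03]): for every $a$,
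$$\mathcal E[g]\le(1+1/\tilde\lambda)^2\,\mathbb E\rho^2\le(1+1/\tilde\lambda)^2\Big(\|g-f_a\|_{L^2}^2+\tfrac{\tilde\lambda}n\|a\|^2\Big).$$
By Step 1, $\mathcal E[s_1+Th]\to0$. With $G^2=\mathbb E\|\hat f[h]\|_{L^2}^2$, it follows that
$$\mathbb E\,\mathcal R_{\rm CK}=\mathcal E[s_1]=T^2\mathcal E[h]+o(1)\le T^2(1+G)^2+o(1).\tag{C.4}$$

**Step 3: Leverage controls $G$.** Take the target $h$, and let $g=\hat f[h](x)$ at the added sample. In the fit to $n+1$ samples, that sample has residual $(h-g)/(1+q)$ and fitted value $(g+qh)/(1+q)$. Summed over all samples, the products of residuals and fitted values equal $\tilde\lambda\|\hat a_+\|^2\ge0$. By exchangeability,
$$\mathbb E\frac{g^2}{(1+q)^2}\le\mathbb E\frac{(1-q)gh+qh^2}{(1+q)^2}\le\mathbb E[gh]+3\,\mathbb E[q|gh|]+\mathbb E[qh^2].$$
Identity (C.1) gives $\mathbb E[gh]\le TG$. Set $\Lambda=\mathbb E[qh^2]$. By Cauchy–Schwarz and $q\le1/\tilde\lambda$,
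$$G\le C\big(T+\sqrt\Lambda\big),\tag{C.5}$$
where $C$ depends only on $\tilde\lambda$.

**Step 4: The leverage is small where $h$ has its mass.** Let $\iota=\mathbf 1/\sqrt N$. Then
$$q\le2\,\iota^\top Q\iota+\tfrac2{\tilde\lambda}\|\phi-\operatorname{sign}(s_2)\iota\|^2.$$
For the first term, use the identity
$$\iota^\top Q\iota=\min_{z\in\mathbb R^n}\Big\{\|z\|^2+\tilde\lambda^{-1}\big\|\iota-\textstyle\sum_iz_i\phi_i\big\|^2\Big\}$$
with $z_i=\langle v,x_i\rangle/(nc_1\epsilon)$. The vector $\sum_iz_i\phi_i$ has mean $\theta/(\epsilon\sqrt N)$, which equals $\iota$ outside the reserved neurons. Hence
$$\mathbb E[\iota^\top Q\iota]\le\frac C{n\epsilon^2}+\frac C{\epsilon^2\log^3N}\to0.$$

For the second term, define $\Psi(t)=\sup_{|b|\le1}\mathbb E(1-\sigma(t+bZ))^2$. This function is continuous, bounded, and decreases to zero. Given $s_2$, an unreserved neuron has preactivation $\epsilon s_2+\sqrt{1-\epsilon^2}Z$. Thus, uniformly in $s_2$,
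$$\mathbb E\big[\|\phi-\operatorname{sign}(s_2)\iota\|^2\mid s_2\big]\le\Psi(\epsilon|s_2|)+o(1).$$
The recurrence $s\,h_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$ gives $\mathbb E[(s_2/\sqrt m)^{2k}h^2]\to\binom{2k}k$. So under the probability measure with density $h^2$, the variable $s_2/\sqrt m$ converges in law to an arcsine variable $\Xi$ on $[-2,2]$. Therefore
$$\limsup_{N\to\infty}\Lambda\le C\,\mathbb E\,\Psi(cA|\Xi|),$$
which tends to zero as $A\to\infty$.

**Putting Things Together.** By (C.2), the variable $\mathcal R_{\rm CK}-T^2/(1+T^2)$ is nonnegative. By (C.4), (C.5) and Step 4, its mean is at most $\delta^2T^2/2$ for small $T$, large $A$ and large $N$. Markov's inequality gives the bound on $\mathcal R_{\rm CK}$. The bound on $\mathcal R_{\rm GC}$ follows from (C.3). ∎

## Appendix D. Proof for the Noisy Linear Model

### D.1 Covariance Under Arbitrary Perturbations

Write $r_j=\|w_j\|$, $\hat w_j=w_j/r_j$ and $\Gamma_{ij}=\langle\hat w_i,\hat w_j\rangle$. Define
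$$\mathbf m_j=c_0(r_j),\qquad D=\operatorname{diag}\Big(\frac{c_1(r_j)}{\mu_1r_j}\Big),\qquad D_l=\operatorname{diag}(c_l(r_j)).$$
The Hermite expansion gives
$$N\Sigma_{\rm CK}=\mathbf m\mathbf m^\top+\mu_1^2DW^\top WD+\Omega,\qquad \Omega=\sum_{l\ge2}D_l\Gamma^{\circ l}D_l.\tag{D.1}$$
Under Assumption 2, let $g_j=\sum_{l\ge2}c_l(r_j)c_l^*\langle\hat w_j,\beta_*\rangle^l$. This is the correlation of neuron $j$ with $\mathsf P_{>1}f^*$.

**Lemma 7.** *If $\|\Delta\|_{2,p}\to0$, then in probability*
$$\|D-I\|\to0,\qquad \Big\|\Omega-\mu_2^2I-\frac{c_2^2}d\mathbf 1\mathbf 1^\top\Big\|\to0,\qquad \|g\|\to0.$$
*If $p>2$, then also $c_2=0$ and $\|\mathbf m\|\to0$.*

**Proof.** Let $\epsilon_j=\|\delta_j\|+\sqrt{\log d/d}$ and $p'=\max(p,4)$. Then $\sum_j\epsilon_j^{p'}\to0$. By (F4), each of $|r_j-1|$, $\|\hat w_j-w_j^0\|$ and $|\langle\hat w_j,\beta_*\rangle|$ is at most $C\epsilon_j$. This proves the claim for $D$.

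Next, use (A.1) for the finitely many $l<p'/2$, and boundedness of $c_l(r_j)$ for the others. This gives
$$\sum_{l\ge2}c_l(r_j)^2(C\epsilon_j)^{2l}\le C'\epsilon_j^{p'}.\tag{D.2}$$
Indeed, the exponent of $\epsilon_j$ is at least $k_{\rm e}+2$ for even $l$, and at least $k_{\rm o}+3$ for odd $l$. Cauchy–Schwarz now gives $\|g\|\to0$. If $p>2$, then $p=p'$ because $p$ is even, and (A.1) gives $\|\mathbf m\|^2\le C\sum_j\epsilon_j^{k_{\rm e}}\to0$.

Fix $l\ge2$. Let $\mathsf T_l$ and $\mathsf T_l^0$ have columns $\hat w_j^{\otimes l}$ and $(w_j^0)^{\otimes l}$. Expand $\mathsf T_l-\mathsf T_l^0$ in the differences $\hat w_j-w_j^0$. By (F3), every term that retains a factor $w_j^0$ has operator norm at most $C\|W_0\|\max_j\epsilon_j$. We bound the one remaining term by its Frobenius norm. By (D.2),
$$\|(\mathsf T_l-\mathsf T_l^0)D_l\|\le C\max_j\epsilon_j+C\Big(\sum_jc_l(r_j)^2\epsilon_j^{2l}\Big)^{1/2}\to0.$$
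Hence $D_l\Gamma^{\circ l}D_l=c_l^2(W_0^\top W_0)^{\circ l}+o(1)$ in operator norm.

The same expansion without $D_l$ shows that $\|\Gamma^{\circ p}\|=O(1)$. By (F3), $\|\Gamma^{\circ l}\|\le\|\Gamma^{\circ p}\|$ for $l\ge p$. So by (A.2), the terms of $\Omega$ with $l>l_0\ge p$ have total norm at most $C/l_0$. Apply (F4) to the remaining terms and let $l_0\to\infty$. ∎

**Proof of Lemma 2.** For both CK and GE, replacing $W$ by $W_0$ changes $\phi$ by at most $C\|\Delta\|_F/\sqrt N=o(1)$ in $L^2$. It therefore changes $\Sigma$ by $o(1)$ in nuclear norm. At $W_0$, the two covariances differ by $o(1)$ in nuclear norm, by (D.1) and Lemma 7. The GC model has the same $\Sigma$ as CK.

Thus $S$ has the stated limiting spectrum in all three models, and (3.1) passes to the limit. This spectrum is bounded and bounded away from zero, so $\gamma_0>0$. If $\psi_1=\psi_2$, equation (3.1) gives $\lambda\ge\kappa_0^2/(C+\kappa_0)$. Hence $\kappa_0\to0$ and $\gamma_0\to1$ as $\lambda\to0$. ∎

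### D.2 Proof of Theorem 4

In part (i), Hölder's inequality gives $\|\Delta\|_F=o(N^{1/2-1/p})$. The examples in part (ii) will satisfy $\|\Delta\|_F=O(N^{1/2-1/p})$. In both cases Theorem 1(a), Proposition 6 and Lemma 2 give
$$\mathcal R_{\rm CK}-\mathcal R_{\rm GE}=\frac{\mathcal B_{\rm CK}-\mathcal B_{\rm GE}}{1-\gamma_0}+o_{\mathbb P}(1).\tag{D.3}$$
We will also use
$$\mathcal L_{\rm GE}(a)=\big\|c_1^*\beta_*-\mu_1Wa/\sqrt N\big\|^2+\mu_2^2\|a\|^2/N+\|\mathsf P_{>1}f^*\|_{L^2}^2.$$

**Part (i).** By Lemma 7, uniformly in $a$,
$$\mathcal L_{\rm CK}(a)=\mathcal L_{\rm GE}(Da)+P(a)+o(1)\Big(1+\frac{\|a\|^2}N\Big),\qquad P(a)=\frac{\langle\mathbf m,a\rangle^2}N+\frac{c_2^2\langle\mathbf 1,a\rangle^2}{Nd}.$$
Since $P\ge0$ and $\mu_2>0$, the lower bound on $\inf_a\mathcal L_{\rm CK}$ follows.

Let $a_{\rm CK}$ and $a_{\rm GE}$ minimize $J_{\rm CK}$ and $J_{\rm GE}$. Both have norm $O(\sqrt N)$. We claim that $P(D^{-1}a_{\rm GE})\to0$. For $p>2$, this is immediate from Lemma 7.

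For $p=2$, we have $\|\Delta\|_F\to0$. So $\mathbf m$ is within $o(1)$ of its value $\mathbf m^0$ at $W_0$, and $\|\mathbf m^0\|=O_{\mathbb P}(1)$. Moreover, $D^{-1}a_{\rm GE}/\sqrt N$ is within $o(1)$ of the bounded vector
$$b=\mu_1c_1^*\big(\mu_1^2W_0^\top W_0+\mu_2^2+\kappa_0N/n\big)^{-1}W_0^\top\beta_*.$$
Flipping the sign of $w_j^0$ flips only the coordinate $b_j$, and leaves $\mathbf m^0$ unchanged. Averaged over these signs, $\langle\mathbf m^0,b\rangle^2+c_2^2\langle\mathbf 1,b\rangle^2/d$ equals $\sum_j\big((\mathbf m_j^0)^2+c_2^2/d\big)b_j^2$, which tends to zero. This proves the claim.

It follows that
$$J_{\rm GE}(Da_{\rm CK})\le J_{\rm CK}(a_{\rm CK})+o(1)\le J_{\rm CK}(D^{-1}a_{\rm GE})+o(1)=J_{\rm GE}(a_{\rm GE})+o(1).$$
So the two minimum values agree up to $o(1)$. Strong convexity of $J_{\rm GE}$ gives $\|Da_{\rm CK}-a_{\rm GE}\|^2/n\to0$, so the two penalty terms also agree. Hence $\mathcal B_{\rm CK}-\mathcal B_{\rm GE}\to0$, and (D.3) applies.

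**Part (ii).** Use the weights (A.3) with $\epsilon=AN^{-1/p}$, $r=1+\epsilon$ and $\theta_j=0$, where $A$ is a large constant. In both cases below $|\alpha_j|=O(N^{-1/p})$, so the norm bounds on $\Delta$ hold.

*Case $p=k_{\rm o}+3$.* Take any teacher with $c_3^*\ne0$. Split the neurons into four nearly equal groups, with $\alpha_j\in\{\pm\epsilon,\pm2\epsilon\}$. Half the difference between the group averages at $\alpha$ and $-\alpha$ has conditional mean
$$F(\alpha)=\sum_{l\text{ odd}}c_l(r)\alpha^lh_l(s_1).$$
By (A.1), $|c_3(r)|\epsilon^3\asymp\epsilon^{p/2}$, while the terms with $l\ge5$ have total norm $O(\epsilon^{p/2+1})$. Thus, in $L^2$,
$$\frac{F(\epsilon)}{c_1(r)\epsilon}\to h_1(s_1),\qquad \frac{F(2\epsilon)-2F(\epsilon)}{6c_3(r)\epsilon^3}\to h_3(s_1).$$
So a readout with $\|a\|^2\le C\epsilon^{-p}=CNA^{-p}$ has conditional mean $c_1^*h_1+c_3^*h_3+o(1)$. By (A.5),
$$\mathcal B_{\rm CK}\le J_{\rm CK}(a)\le\|\mathsf P_{>1}f^*\|_{L^2}^2-c_3^{*2}+CA^{-p}+o(1).$$
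But $\mathcal B_{\rm GE}\ge\|\mathsf P_{>1}f^*\|_{L^2}^2$. For large $A$, the claim follows from (D.3).

*Case $p=k_{\rm e}$.* Take $f^*=s_1$ and $\alpha_j=\alpha:=|c_0(r)|$ for all $j$. By (A.1), $\alpha^2\asymp A^p/N$. By (A.4), every CK readout satisfies $|\langle f_a,s_1\rangle|=|c_1(r)|\,|\mathbb Ef_a|$. Hence
$$\mathcal B_{\rm CK}\ge\min_z\big\{(1-c_1(r)z)^2+z^2\big\}=\frac1{1+\mu_1^2}+o(1).$$
In the GE model, the readout $a=\mathbf 1/(\mu_1r\alpha\sqrt N)$ gives
$$\mathcal B_{\rm GE}\le J_{\rm GE}(a)\le C/(N\alpha^2)\le CA^{-p}.$$
Again take $A$ large and apply (D.3). ∎

### D.3 Proof of Corollary 5

**Parts (i) and (ii).** With probability tending to one, $\|X\|+\|y\|\le C\sqrt n$ and $\|a_0\|\le2$. As long as $\|W_t-W_0\|_F\le\sqrt N$, we have
$$\|f_t(X)\|\le N^{-1/2}\|a_0\|\,\|\sigma(XW_t)\|_F\le C\sqrt n.$$
The next step then moves neuron $j$ by at most $C\eta|a_{0,j}|$. By induction, $\|\delta_j\|\le C\eta t|a_{0,j}|$ whenever $\eta t=o(\sqrt N)$. Therefore
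$$\|\Delta\|_F\le C\eta t,\qquad \|\Delta\|_{2,6}=O_{\mathbb P}(\eta t\,N^{-1/3}).$$
Part (i) follows from Theorem 1(a). Part (ii) follows from Theorem 4(i), since $p\ge6$ for odd $\sigma$.

**Part (iii).** Let $\hat\beta=X^\top y/n$ and $u=\hat\beta/\|\hat\beta\|$. The rank-one approximation of [BES+22, Proposition 2] gives
$$\|W_1-W_0-\mu_1\eta\,\hat\beta a_0^\top\|=O_{\mathbb P}\big(\eta\log^2n/\sqrt n\big)=o_{\mathbb P}(1).$$
So $\|(I-uu^\top)W_1\|=O(1)$, and (A.5) holds when we condition on $s=\langle u,x\rangle$. Moreover,
$$\langle w_j,u\rangle=\epsilon b_j+e_j,\qquad b_j=\sqrt Na_{0,j},\qquad |\epsilon|\asymp AN^{-1/6},\qquad \sum_je_j^2=O(1).$$
Discard the $O(N^{2/3})$ neurons with $|e_j|>\epsilon^2$. For $I=[1,2]$ and $I=[3,4]$, average the remaining neurons with $b_j\in I$. The conditional mean of this average is
$$\epsilon\big(c_1\mathbb E[Z\mid Z\in I]+o(1)\big)h_1(s)+\epsilon^3\big(c_3\mathbb E[Z^3\mid Z\in I]+o(1)\big)h_3(s)+O_{L^2}(|\epsilon|^5).$$
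The ratio of the third moment to the first is at most $4$ on one interval and at least $9$ on the other. Hence any bounded combination of $h_1(s)$ and $h_3(s)$ is, up to $o(1)$, the conditional mean of a readout with $\|a\|^2\le C\epsilon^{-6}\le CNA^{-6}$. With $\varrho=\langle u,\beta_*\rangle$, this gives
$$\mathcal B_{\rm CK}\le\|f^*\|_{L^2}^2-c_1^{*2}\varrho^2-c_3^{*2}\varrho^6+CA^{-3}+o(1).$$
By the law of large numbers, $\varrho^2\to c_1^{*2}/(c_1^{*2}+\mathbb Ey^2/\psi_1)$, which is close to one for large $\psi_1$. Since $\mathcal B_{\rm GE}\ge\|f^*\|_{L^2}^2-c_1^{*2}$, the claim follows from (D.3). ∎
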